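# One Router for Unknown Clients: Minimax Federated Routing under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated language model router is trained once and then used by clients whose query distributions and cost preferences the server does not know. Askin et al. bound its suboptimality under *all-policy* coverage, so their bound can be vacuous when a single useless model is rarely evaluated. We show that coverage of one good policy suffices, for any realizable estimator class and without knowing the test distribution, the cost preference, or the logging policies. We also determine the minimax rate. Suppose there are $D$ evaluations, $T\ge0$ unlabeled test queries, a class of log-size $H\ge 20\log D$, single-policy concentrability $C\ge2$, and query shift $W\le C$. For $D\ge CH$, the minimax suboptimality is, up to universal constants,

$$
\min\left\{1,\ \sqrt{\frac{WCH}{D}},\ \sqrt{\frac{CH}{D}}+\frac{H}{T\log\frac{eD}{CH}}\right\}.
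$$

Thus not knowing the client costs exactly a factor $\sqrt W$, and unlabeled queries remove this cost at a fast rate.

## 1 Introduction

Language models differ greatly in quality and price, and a router chooses one of them for each query. The evaluations needed to train a router are scattered over clients. Each client sees its own kind of queries and tries only a few models. Askin et al. [1] proposed training routers by federated learning. Their router is fitted once, and each client then applies it to its own queries with its own accuracy–cost trade-off $\lambda$.

Their main statistical result [1, Theorem 5.3] bounds the suboptimality by $O((1+\lambda)\Gamma\sqrt L)$. Here $L$ is a log covering number, and $\Gamma$ measures how well the pooled data cover *every* policy induced by the class. Sparse evaluations are at odds with this requirement. If nobody tries a coding model on medical queries, $\Gamma$ can be infinite even though the best medical model is well documented.

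The usual remedy is pessimism, but its standard forms do not fit this setting. Version-space pessimism optimizes for one known test distribution, and when run on the pooled distribution it can sacrifice a well-covered client. Pointwise pessimism needs no test distribution, but it fails for general classes. Appendix A.5 gives instances with $C\le 2$ on which these methods have constant suboptimality at every sample size.

Our approach is to learn lower estimates of utility whose *overshoot*, the positive part of their error, is small on average. Overshoot is nonnegative, so a bound on the pooled queries transfers to every subpopulation. The penalty needed to enforce it depends only on the uncertainty about the model being scored.

**Contributions.** Sections 2 and 3 cover related work and the setting. Our results are as follows.

- In Section 4, **we give two routers that need only single-policy coverage.** The first uses the same data and the same form of routing rule as [1]. The second is statistically optimal.
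- In Sections 5.1 and 5.2, **we prove bounds that hold simultaneously for all test distributions and all $\lambda$.** We also give a client-specific router whose bound is never worse than that of [1], up to a constant, and becomes single-policy as unlabeled queries accumulate.
- In Section 5.3, **we prove a matching lower bound**, including the logarithmic factor. Under concentrability alone, a shared router needs $\Theta(C^2H/\varepsilon^2)$ evaluations to reach suboptimality $\varepsilon$. With a known test distribution, $\Theta(CH/\varepsilon^2)$ are needed.

Section 6 concludes. Formal statements and all proofs are in the Appendix.

## 2 Related Work

**Federated Routing and Policy Learning.** We use the formulation of [1]. Woo et al. [2] show that collaborative single-policy coverage suffices in tabular reinforcement learning. Carranza and Athey [3] study federated policy learning over a given policy class.

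**Pessimism.** Pointwise lower confidence bounds give single-policy guarantees for tabular and linear classes [4, 5]. Version-space methods handle general classes when the test distribution is known [6, 7]. Our coefficients $\Gamma_1$ and $\Gamma_2$ are regularized empirical analogues of those in [7] and [6], and the rate $\sqrt{CH/D}$ for a known test distribution is standard.

The closest result for an unknown test distribution is the per-prompt bound of Huang et al. [8] for $\chi^2$-regularization. Averaging it over prompts gives order $\sqrt{WCH/D}$, but their method needs access to the logging policy. We remove that requirement, and we show that the factor $\sqrt W$ is necessary even when the logging policy is known.

**Selective Prediction and Reward Hedging.** Algorithm 1 borrows its loop and penalized objective from the Rejectron algorithm of Goldwasser et al. [9], who also prove a square-root lower bound for selective classification. We replace rejection with a graded multiplicative penalty.

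Algorithm 2 upweights the reward functions under which the learner does badly. This idea is due to Syed and Schapire [10], and Joshi et al. [11] used it to obtain fast rates from demonstrations. We have no demonstrator, and we score models by a shortfall risk measure [12]. Our lower bound uses a random-coding step in the style of soft covering [13].

## 3 Problem Formulation

There are $M$ models, and cost is measured in units of its maximum. For a query $x$ and model $m$, let

$$f^\star(x,m)=\big(\mathrm{acc}(x,m),\,1-\mathrm{cost}(x,m)\big).$$

As in [1], we assume realizability: $f^\star$ belongs to a known class $\mathcal F$ of $[0,1]^2$-valued functions.

The union $\mathcal D$ of the clients' datasets has $D\ge2$ records $(z_j,y_j)$, where $z_j=(x_j,m_j)$ and $y_j\in[0,1]^2$. Given $z_j$ and the earlier records, $y_j$ has mean $f^\star(z_j)$. Write $\|h\|_{\mathcal D}^2=\sum_j\|h(z_j)\|_2^2$. The federated empirical risk minimizer $\hat f$ minimizes $\sum_j\|f(z_j)-y_j\|_2^2$ over $\mathcal F$. Let $\mathcal N$ be the size of a $1/D$-cover of $\mathcal F$ in the supremum norm, and set

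$$L=\log(\mathcal N/\delta)+3 .$$

For $\lambda\ge0$, put $\alpha=\lambda/(1+\lambda)$ and $u_f=(1-\alpha)f_1+\alpha f_2$. The greedy policy $\pi_f$ maximizes $u_f(x,\cdot)$. Write $u^\star=u_{f^\star}$ and $\pi^\star=\pi_{f^\star}$. For a test distribution $P$, a comparator $\pi$, and a possibly randomized router $\hat\pi$, define

$$\mathrm{Gap}(\pi,\hat\pi)=\mathbb E_{x\sim P}\big[u^\star(x,\pi(x))-u^\star(x,\hat\pi(x))\big].$$

The suboptimality for the utility $\mathrm{acc}-\lambda\,\mathrm{cost}$ equals $(1+\lambda)\,\mathrm{Gap}(\pi^\star,\hat\pi)$.

The coefficient $\Gamma$ of [1] is the smallest constant such that

$$\big|\mathbb E_P(f_k-f^\star_k)(x,\pi_g(x))\big|\le\Gamma\,\|f_k-f_k^\star\|_{\mathcal D}\qquad\text{for all }f,g\in\mathcal F,\ k\in\{1,2\}.$$

Our coefficients involve the comparator only:

$$
\Gamma_1=\sup_{f\in\mathcal F}\frac{\|\mathbb E_P(f-f^\star)(x,\pi(x))\|_\infty}{\sqrt{\|f-f^\star\|_{\mathcal D}^2+L}},\qquad
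\Gamma_2^2=\sup_{f\in\mathcal F}\frac{\mathbb E_P\|(f-f^\star)(x,\pi(x))\|_2^2}{\|f-f^\star\|_{\mathcal D}^2+L}.
$$

Always $\Gamma_1\le\Gamma_2$, and $\Gamma_1\le\Gamma$ when $\pi=\pi^\star$.

The *query shift* from a reference distribution $\nu$ is the smallest $W$ with $P\le W\nu$. If the $z_j$ are independent with average law $\mu$, the *concentrability* is the smallest $C$ such that the law of $(x,\pi(x))$ under $P$ is at most $C\mu$. In that case $\Gamma_2^2\le4C/D$ with high probability (Lemma A.2). When $\nu$ is the query marginal of $\mu$, we have $W\le C$.

## 4 Proposed Federated Routing Methods

Both methods start from $\hat f$ and take an overshoot budget $\gamma\in(0,1]$.

### 4.1 Federated Ensemble-Router

This router subtracts a penalty $p(x,m)\in(0,1]^2$ from $\hat f$. If $f$ were the truth, the overshoot at $x$ would be

$$e_{p,f}(x)=\max_{m,k}\big(\hat f_k(x,m)-p_k(x,m)-f_k(x,m)\big)_+ .$$

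The clients search for a function that has large overshoot but agrees with $\hat f$ on their evaluations. The objective is

$$\Phi_p(f)=\frac1D\sum_{j}e_{p,f}(x_j)-\frac{\gamma}{4L}\|f-\hat f\|_{\mathcal D}^2 .$$

Like the training loss, it is a sum of client objectives over the same class.

**Algorithm 1.**

1. Set $p\equiv1/D$.
2. Find $f\in\mathcal F$ with $\Phi_p(f)\ge\sup_{\mathcal F}\Phi_p-\gamma$.
3. If $\Phi_p(f)>\gamma$, update $p\leftarrow p\cdot\big(1+(\hat f-p-f)_+\big)$ coordinatewise and return to step 2.
4. Output $\hat f-p$. Each client routes greedily with its own $\lambda$.

The penalty is stored as the list of accepted functions. For $\gamma=1$ none is accepted, and we recover the router of [1].

### 4.2 Federated Reweighted-Router

This router also uses unlabeled queries $\tilde x_1,\dots,\tilde x_S$, drawn i.i.d. from $\nu$ and independent of $\mathcal D$. For a shared router they are held-out queries of randomly chosen clients. For a personalized router they come from one client, and $\nu=P$.

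Let $V=\{f\in\mathcal F:\|f-\hat f\|_{\mathcal D}^2\le4L\}$. Form $G\subseteq V$ by taking one member of $V$ from each ball of the cover that meets $V$. Then $|G|\le\mathcal N$, and every member of $V$ is within $2/D$ of $G$.

**Algorithm 2.** Fix $\eta>0$. For each $\alpha\in\{0,1/D,\dots,1\}$, let $q_1$ be uniform on $G$. For $t=1,\dots,S$:

1. Define the score $v_t(x,m)$ as the solution $v$ of $\ \mathbb E_{g\sim q_t}\,e^{\eta(v-u_g(x,m))_+}=e^{\eta\gamma}$.
2. Let $\pi_t(x)$ maximize $v_t(x,\cdot)$, and let $\ell_t(x,g)=\big(v_t(x,\pi_t(x))-u_g(x,\pi_t(x))\big)_+$.
3. The client holding $\tilde x_t$ returns $q_{t+1}(g)=q_t(g)\,e^{\eta(\ell_t(\tilde x_t,g)-\gamma)}$.

By step 1, $q_{t+1}$ is a probability vector. At inference time, a client rounds its $\alpha$ to the grid and follows $\pi_t$ for a uniformly random $t$.

**Comparison of both methods.** Ensemble-Router is deterministic, holds out no data, and solves $O(M\log D/\gamma)$ federated optimization problems. As in the statistical analysis of [1], we assume that these problems can be solved. Reweighted-Router removes a factor $\sqrt{M\log D}$ from the rate. It keeps weights on a cover, so it is a statistical benchmark rather than an efficient algorithm.

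## 5 Theoretical Results

We state the results informally here and refer to the Appendix for the exact versions.

### 5.1 Federated Ensemble-Router

**Theorem 5.1 (Suboptimality, informal).** *Suppose the $z_j$ are independent, and let $\nu$ be the pooled query distribution. With probability $1-3\delta$, Algorithm 1 satisfies, simultaneously for all $\lambda$, $P$ and $\pi$,*

$$\mathrm{Gap}(\pi,\hat\pi)=O\!\left(W\gamma+\frac{CML\log D}{\gamma D}\right).$$

The formal version, in terms of $\Gamma_1$ and $\Gamma_2$, is Theorem A.3. The choice $\gamma=\min\{1,\sqrt{ML\log D/D}\}$ needs no knowledge of the clients. It gives each client the bound $O(C\sqrt{ML\log D/D})$ with that client's own $C$, however poorly other models and other clients are covered. Tuning $\gamma$ gives $O(\sqrt{WCML\log D/D})$.

### 5.2 Federated Reweighted-Router

**Theorem 5.2 (Suboptimality, informal).** *Let $S\ge L$ and $\eta=\sqrt{L/S}$. With probability $1-2\delta$, Algorithm 2 satisfies, simultaneously for all $\lambda$, $P$ and $\pi$,*

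$$\mathrm{Gap}(\pi,\hat\pi)\le O\!\left(\Gamma_1\sqrt L+\mathbf 1\{\gamma<1\}\frac{\Gamma_2^2L}{\gamma}+\frac1D\right)+(W-1)\gamma+\tilde O\!\left(W\sqrt{L/S}\right).$$

Here $\tilde O$ hides a factor $\log D$. Theorem A.5 is the formal version and has a sharper dependence on $S$. For tuned $\gamma$ and large $S$, the bound is

$$O\Big(\big(\Gamma_1+\sqrt{W-1}\,\Gamma_2\big)\sqrt L+1/D\Big).$$

At $W=1$, this is the bound of [1] with one policy in place of the supremum over policies. A simple test combines the two guarantees.

**Corollary 5.3.** *Fix $\lambda$ and $P$, and suppose $T\ge0$ unlabeled i.i.d. queries from $P$, independent of $\mathcal D$, are available. There is a router that, with probability $1-3\delta$, satisfies*

$$\mathrm{Gap}(\pi^\star,\hat\pi)\le101\min\Big\{\Gamma\sqrt L,\ \ \Gamma_1\sqrt L+\sqrt{L/T}+1/D\Big\},$$

*where $\Gamma_1$ is evaluated at $\pi^\star$.*

### 5.3 Minimax Rate

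Consider all instances with the following properties:

- $\log|\mathcal F|\le H$, and the $D$ records are i.i.d. with $z_j\sim\mu$;
- $\pi^\star$ has concentrability at most $C$;
- $P$ has shift at most $W$ from the query marginal of $\mu$.

The learner knows $\mathcal F,\lambda,C,W$. It receives the records and $T$ independent unlabeled queries from $P$. Let $\mathfrak M$ be the minimax value of $\mathbb E\,\mathrm{Gap}(\pi^\star,\hat\pi)$.

**Theorem 5.4 (Minimax suboptimality).** *Let $D\ge3$, $C\ge2$, $1\le W\le C$ and $20\log D\le H\le D/C$. Put $s=CH/D$. For every $T\ge0$ and $\lambda\ge0$, up to universal constants,*

$$\mathfrak M\asymp\min\left\{1,\ \sqrt{Ws},\ \sqrt s+\frac{H}{T\log(e/s)}\right\}.$$

*Algorithm 2 attains this rate for any number of models. The lower bound holds with two models, even for a centralized learner that knows $\mu$.*

The condition on $H$ is mild, since a network's log covering number is typically of the order of its parameter count times $\log D$. A shared router, as in [1], has $T=0$. If only concentrability is assumed, then $W$ can equal $C$, and the rate is $\min\{1,C\sqrt{H/D}\}$. A client recovers the rate $\sqrt s$ with order $H/(\sqrt s\log(e/s))$ unlabeled queries. A bound of the usual form $\sqrt{H/T}$ would ask for $H/s$.

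**Remark 5.5.** For a shared router with $\gamma<1$, our bounds are not smaller than $\Gamma\sqrt L$ on every instance. This cannot be avoided. Example 3 in Appendix A.5 shows that no router with $T=0$ has both guarantees for all $P$.

## 6 Conclusion

One federated router can compete with every covered policy, on every client distribution and at every cost preference. The minimax price of not knowing the client is $\sqrt W$, and Theorem 5.4 gives the exact value of unlabeled queries in reducing it. The results are statistical: they assume realizability and successful optimization, and they give no formal privacy guarantee. We leave open whether an optimization-based method such as Algorithm 1 can avoid the factor $\sqrt{M\log D}$.

## References

[1] B. Askin, S. Patel, A. Nayak, A. Vigano, J. Woo, G. Joshi, C. Joe-Wong. Federate the router: Learning language model routers with sparse and decentralized evaluations. arXiv:2601.22318, 2026.

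[2] J. Woo, L. Shi, G. Joshi, Y. Chi. Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876, 2024.

[3] A. G. Carranza, S. Athey. Federated offline policy learning. arXiv:2305.12407, 2023.

[4] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

[5] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[6] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

[7] W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.

[8] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

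[9] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[10] U. Syed, R. E. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[11] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[12] H. Föllmer, A. Schied. Convex measures of risk and trading constraints. Finance and Stochastics, 2002.

[13] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Transactions on Information Theory, 1993.

[14] T. Zhang. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press, 2023.

[15] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

## Appendix A. Theory

### A.1 Concentration Lemmas

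All maps are assumed measurable, and the centers of the cover are clipped to $[0,1]^2$. The two lemmas below are standard (see [14]). We prove them to fix the constants.

**Lemma A.1.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, and fix $\theta>0$. With probability at least $1-\delta$,*

$$\sum_j\mathbb E_{j-1}X_j\le(1+\theta)\Big(\sum_jX_j+\frac{\log(1/\delta)}\theta\Big).$$

*Proof.* By convexity and $1-e^{-\theta}\ge\theta/(1+\theta)$,

$$\mathbb E_{j-1}e^{-\theta X_j}\le1-(1-e^{-\theta})\mathbb E_{j-1}X_j\le\exp\Big(-\frac{\theta}{1+\theta}\mathbb E_{j-1}X_j\Big).$$

Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma A.2.** *(a) The event $\mathcal E=\{\|\hat f-f^\star\|_{\mathcal D}^2\le4L\}$ has probability at least $1-\delta$.*

*(b) If the $z_j$ are independent with average law $\mu$, then with probability at least $1-\delta$ we have $\Gamma_2^2\le4C/D$ for all $P$ and $\pi$.*

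*Proof.* Write $d_f=f-f^\star$ and $\zeta_j=y_j-f^\star(z_j)$.

(a) Let $\Psi(f)=4\sum_j\langle d_f(z_j),\zeta_j\rangle-\|d_f\|_{\mathcal D}^2$. For fixed $g$, the variable $\langle d_g(z_j),\zeta_j\rangle$ is conditionally centered, with range of length at most $\sqrt2\|d_g(z_j)\|_2$. Hoeffding's lemma gives $\mathbb Ee^{\Psi(g)/4}\le1$. So with probability at least $1-\delta$, $\Psi\le4\log(\mathcal N/\delta)$ on the cover.

Moving $f$ by $1/D$ changes $\Psi$ by at most $12$, so $\Psi\le4L$ on $\mathcal F$. Optimality of $\hat f$ gives $\|d_{\hat f}\|_{\mathcal D}^2\le2\sum_j\langle d_{\hat f}(z_j),\zeta_j\rangle$. This is the same as $\|d_{\hat f}\|_{\mathcal D}^2\le\Psi(\hat f)$.

(b) Apply Lemma A.1 with $\theta=1$ to $\|d_g(z_j)\|_2^2/2$, and take a union bound over the cover. This gives

$$D\,\mathbb E_\mu\|d_g\|_2^2\le2\|d_g\|_{\mathcal D}^2+4\log(\mathcal N/\delta).$$

Moving $f$ by $1/D$ changes $\|d_f(z)\|_2^2$ by at most $4/D$. Hence $D\,\mathbb E_\mu\|d_f\|_2^2\le2\|d_f\|_{\mathcal D}^2+4L$ on $\mathcal F$. The numerator in $\Gamma_2^2$ is at most $C\,\mathbb E_\mu\|d_f\|_2^2$. ∎

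### A.2 Theoretical Results for Federated Ensemble-Router

**Theorem A.3.** *Suppose the queries $x_j$ are independent with average law $\nu$. The logged models may be chosen adaptively. Let $R=2M\log_2(D)/\gamma$. Algorithm 1 makes at most $R$ updates. With probability at least $1-2\delta$, for all $\lambda$, $P$ and $\pi$,*

$$\mathrm{Gap}(\pi,\hat\pi)\le\sqrt{5L}\,\Gamma_1+7RL\,\Gamma_2^2+W\Big(6\gamma+\frac{4RL}{D}\Big)+\frac1D .$$

*Proof.* Let $f^{(1)},f^{(2)},\dots$ be the accepted functions, and let $a_r=\|f^{(r)}-\hat f\|_{\mathcal D}^2$. In each coordinate, the update has the form $p\mapsto p(1+(w-p)_+)$ with $|w|\le1$. It keeps $p$ in $[1/D,1]$, because $p(2-p)\le1$.

*Step 1: Termination.* The potential $D^{-1}\sum_{j,m,k}\log_2p_k(x_j,m)$ starts at $-\gamma R$ and never exceeds $0$. Since $\log_2(1+t)\ge t$ on $[0,1]$, update $r$ raises it by at least

$$\frac1D\sum_je_{p,f^{(r)}}(x_j)>\gamma\Big(1+\frac{a_r}{4L}\Big).$$

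So there are at most $R$ updates, and

$$\sum_r(4L+a_r)\le4LR.\tag{1}$$

From now on, $p$ is the final penalty and we work on $\mathcal E$.

*Step 2: The comparator's penalty.* Since $p(w-p)_+\le w^2/4$, we have pointwise

$$\max_kp_k\le\frac1D+\frac14\sum_r\|\hat f-f^{(r)}\|_2^2 .$$

Also $\|f^{(r)}-f^\star\|_{\mathcal D}^2\le2a_r+8L$. Splitting $\hat f-f^{(r)}$ through $f^\star$ gives

$$\mathbb E_P\|(\hat f-f^{(r)})(x,\pi(x))\|_2^2\le2\Gamma_2^2(5L)+2\Gamma_2^2(2a_r+9L)\le7\Gamma_2^2(4L+a_r).$$

By (1),

$$\mathbb E_P\max_kp_k(x,\pi(x))\le1/D+7RL\,\Gamma_2^2.\tag{2}$$

*Step 3: The overshoot.* Let $e^\star=e_{p,f^\star}$. At termination $\Phi_p(f^\star)\le2\gamma$, so $D^{-1}\sum_je^\star(x_j)\le3\gamma$.

Pad the accepted list to length $\lfloor R\rfloor$ with copies of $\hat f$, which leave $p$ unchanged. Replace $\hat f$ and each list entry by a nearest cover center, rerun the updates, and call the resulting overshoot $e'$. Each $w$ changes by at most $2/D$. For $p\le1$, the map

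$$(\log p,w)\mapsto\log p+\log\big(1+(w-p)_+\big)$$

is 1-Lipschitz in each argument. Indeed, for $w>p$ its partial derivatives are $1-p/(1+w-p)$ and $1/(1+w-p)$, and for $w<p$ they are $1$ and $0$. Thus $\log p$, and hence $p$, changes by at most $2R/D$. It follows that $|e^\star-e'|\le(2R+1)/D$.

The function $e'$ belongs to a fixed family of at most $\mathcal N^{R+1}$ functions with values in $[0,1]$. Apply Lemma A.1 with $\theta=1$ and a union bound over this family. Outside an event of probability $\delta$,

$$\mathbb E_\nu e^\star\le6\gamma+\frac{3(2R+1)+2(R+1)\log(\mathcal N/\delta)}D\le6\gamma+\frac{4RL}D.\tag{3}$$

*Step 4: Conclusion.* Since $\hat\pi$ is greedy for $\hat f-p$,

$$u^\star(x,\pi(x))-u^\star(x,\hat\pi(x))\le(u^\star-u_{\hat f})(x,\pi(x))+\max_kp_k(x,\pi(x))+e^\star(x).$$

Under $P$, the first term has mean at most $\sqrt{5L}\,\Gamma_1$. Bound the second by (2). Bound the third by $\mathbb E_Pe^\star\le W\,\mathbb E_\nu e^\star$ and (3). ∎

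Theorem 5.1 follows from Lemma A.2(b), the inequalities $\Gamma_1\le\Gamma_2$ and $1\le W\le C$, and $2\sqrt{CL/D}\le\gamma+CL/(\gamma D)$.

### A.3 Theoretical Results for Federated Reweighted-Router

Let $\psi=(e^\eta-1-\eta)/\eta$. Set $\kappa=\psi$ if $\gamma=1$, and $\kappa=(\tfrac12+2\psi)/\gamma$ if $\gamma<1$.

**Lemma A.4 (The score pays only for variance).** *Let $Z\in[0,1]$ have variance $\sigma^2$. The equation $\mathbb Ee^{\eta(v-Z)_+}=e^{\eta\gamma}$ has a unique solution. It satisfies $\gamma\le v\le1+\gamma$ and*

$$v\ge\mathbb EZ+\gamma-\kappa\sigma^2 .$$

*Proof.* The left side of the equation is continuous in $v$, and strictly increasing once it exceeds $1$. Existence, uniqueness and the range follow from $(v-1)_+\le(v-Z)_+\le v_+$.

Let $Y=(v-Z)_+$ and $a=\mathbb EY$. Since $Y$ is a 1-Lipschitz function of $Z$, we have $Y-a\le1$ and $\mathrm{Var}\,Y\le\sigma^2$. The inequality $e^{\eta t}\le1+\eta t+\eta\psi t^2$ for $t\le1$ gives $\eta\gamma\le\eta a+\eta\psi\sigma^2$. Thus

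$$a\ge\gamma-\psi\sigma^2 .$$

If $\gamma=1$, then $v\ge1$ and $a=v-\mathbb EZ$, which proves the claim.

Now let $\gamma<1$. If $\psi\sigma^2>\gamma/2$, then $\kappa\sigma^2>1$, and the claim follows from $v\ge\gamma$. Otherwise $a\ge\gamma/2$. Put $a'=\mathbb E(Z-v)_+$, so that $v-\mathbb EZ=a-a'$. Then

$$\sigma^2\ge(a+a')^2-(a-a')^2=4aa',$$

which is Scarf's inequality [15]. Hence $v-\mathbb EZ\ge\gamma-\psi\sigma^2-\sigma^2/(2\gamma)\ge\gamma-\kappa\sigma^2$. ∎

**Theorem A.5.** *Let $\Theta=\gamma+\log(\mathcal N)/(\eta S)$ and $\iota=\log((D+1)/\delta)$. With probability at least $1-2\delta$, Algorithm 2 satisfies, for all $\lambda$, $P$ and $\pi$,*

$$\mathrm{Gap}(\pi,\hat\pi)\le\sqrt{17L}\,\Gamma_1+\kappa\min\{1,17L\Gamma_2^2\}+W\Big(\sqrt\Theta+\sqrt{2\iota/S}\Big)^2-\gamma+\frac3D .$$

*For one fixed $\lambda$, we may take $\iota=\log(1/\delta)$. For fixed $\lambda,P,\pi$ and any dataset in $\mathcal E$, the expectation over the unlabeled queries obeys the bound with $\iota=0$.*

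*Proof.* Fix a dataset in $\mathcal E$. Then $f^\star\in V$, so some $g^\circ\in G$ is within $2/D$ of $f^\star$. Every $g\in G$ has $\|g-f^\star\|_{\mathcal D}^2\le16L$. Rounding $\alpha$ changes any gap by at most $1/D$, so fix $\alpha$ on the grid.

Since $q_{S+1}(g^\circ)\le1$ and $q_1(g^\circ)\ge1/\mathcal N$,

$$\frac1S\sum_t\ell_t(\tilde x_t,g^\circ)\le\Theta.\tag{4}$$

Let $\bar\ell=S^{-1}\sum_t\mathbb E_{x\sim\nu}\ell_t(x,g^\circ)$. The function $\ell_t$ is determined before $\tilde x_t$ is drawn, so (4) gives $\mathbb E\bar\ell\le\Theta$.

By Lemma A.4, $\ell_t\in[0,2]$. Apply Lemma A.1 to $\ell_t(\tilde x_t,g^\circ)/2$ with $\theta=\sqrt{2\iota/(S\Theta)}$. With probability at least $1-e^{-\iota}$,

$$\bar\ell\le(1+\theta)\Big(\Theta+\frac{2\iota}{\theta S}\Big)=\Big(\sqrt\Theta+\sqrt{2\iota/S}\Big)^2 .$$

A union bound covers the $D+1$ grid values.

For every $x$ and $t$, the choice of $\pi_t$ and Lemma A.4 give

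$$
\begin{aligned}
u^\star(x,\pi_t(x))+\tfrac2D&\ge v_t(x,\pi_t(x))-\ell_t(x,g^\circ)\\
&\ge v_t(x,\pi(x))-\ell_t(x,g^\circ)\\
&\ge\mathbb E_{g\sim q_t}u_g(x,\pi(x))+\gamma-\kappa\,\mathrm{Var}_{g\sim q_t}u_g(x,\pi(x))-\ell_t(x,g^\circ).
\end{aligned}
$$

The weights $q_t$ do not depend on the test query $x$. Therefore

$$\mathbb E_P\,\mathbb E_{q_t}(u^\star-u_g)(x,\pi(x))\le\sqrt{17L}\,\Gamma_1 .$$

The variance is at most $\mathbb E_{q_t}(u_g-u^\star)^2(x,\pi(x))$, whose $P$-mean is at most $\min\{1,17L\Gamma_2^2\}$. Finally, $\ell_t\ge0$ gives $\mathbb E_P\ell_t\le W\,\mathbb E_\nu\ell_t$. Average over $t$. ∎

**Proof of Corollary 5.3.** Work on $\mathcal E$. For $g\in V$, let

$$r(g)=\mathbb E_P\big[u_g(x,\pi_g(x))-u_g(x,\pi_{\hat f}(x))\big].$$

Since $\pi_{\hat f}$ is greedy for $\hat f$,

$$r(g)\le\mathbb E_P(u_g-u_{\hat f})(x,\pi_g(x))+\mathbb E_P(u_{\hat f}-u_g)(x,\pi_{\hat f}(x))\le12\,\Gamma\sqrt L.\tag{5}$$

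The last step splits each difference through $f^\star$ and uses $\|g-f^\star\|_{\mathcal D}+\|\hat f-f^\star\|_{\mathcal D}\le6\sqrt L$. Note that $r(f^\star)$ is the gap of $\pi_{\hat f}$.

If $T\le L$, return $\pi_{\hat f}$. The claim follows from (5), since gaps are at most $1$.

Otherwise set $\eta=\sqrt{L/T}$ and $\xi=\eta+1/D$. Run Algorithm 2 on the $T$ queries with $\gamma=1$. Here $W=1$, $\psi\le\eta$, $\Theta\le1+\eta$ and $\iota\le L$. Theorem A.5 bounds the gap by $\sqrt{17L}\,\Gamma_1+8\xi$.

Let $\hat r(g)$ be the empirical version of $r(g)$ on the same queries. By Hoeffding's inequality, $|\hat r-r|\le\eta$ on $G$ with probability at least $1-\delta$. There are two cases.

- If $\max_G\hat r\le2\xi$, return $\pi_{\hat f}$. Its gap obeys (5) and is at most $r(g^\circ)+4/D\le6\xi$.
- Otherwise return the output of Algorithm 2. Some $g$ has $r(g)>\xi$, so $\xi<12\Gamma\sqrt L$ by (5). Since $\Gamma_1\le\Gamma$, the gap is also at most $(\sqrt{17}+96)\Gamma\sqrt L$. ∎

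### A.4 Proof of the Minimax Rate

#### A.4.1 Upper bound

Use $\lceil D/2\rceil$ records as the labeled dataset, and take $\delta=1/D$. Then $L\le2H$. By Lemma A.2, with probability at least $1-2/D$, the event $\mathcal E$ holds and $L\Gamma_1^2\le L\Gamma_2^2\le16s$. The complement contributes at most $2/D=O(\sqrt s)$ to the expected gap. We apply the expectation form of Theorem A.5 in two ways.

*Shared router.* Use the other $\lfloor D/2\rfloor$ training queries as the unlabeled sample, with $\eta=1$ and $\gamma=\frac12\sqrt{s/W}$. Since $WH/D\le s$, the expected gap is

$$O\big(\sqrt s+s/\gamma+W\gamma+WH/D\big)=O(\sqrt{Ws}).$$

*Personalized router.* For $T\ge1$, use the test queries, with $\gamma=1$ and $\eta=\frac12\log(e/s)$. The shift from $\nu=P$ is $1$, and $\kappa\le e^\eta=\sqrt{e/s}$. The expected gap is

$$O\Big(\sqrt s+\frac{H}{T\log(e/s)}\Big).$$

The learner picks the better of the two options. Gaps never exceed $1$, which completes the upper bound.

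#### A.4.2 Lower bound

**Construction.** Let $n=\lceil H\rceil$. Choose an integer $2\le K\le D$ and numbers $0<\rho\le1$ and $0<\Delta\le1/4$. The queries are a point $x_0$ and the cells $(i,k)\in[n]\times[K]$. We call $i$ the group of the cell. There are two models, *safe* and *risky*. Both coordinates of $y$ equal the same Bernoulli variable, so $\lambda$ plays no role.

Each $J\in[K]^n$ defines a function $f^J$ and a test distribution $P_J$.

- The safe model has mean $1/2$ everywhere.
- The risky model has mean $1/2-\Delta$ at $x_0$ and at the cells $(i,J_i)$. It has mean $1/2+\Delta$ elsewhere.
- $P_J$ puts mass $\rho/(2n)$ on each cell $(i,J_i)$, mass $\rho/(2n(K-1))$ on each other cell, and mass $1-\rho$ on $x_0$.

Let $\mu$ be any law, not depending on $J$, that gives each pair (cell, risky) the mass

$$b=\frac{\rho}{2n(K-1)C}.$$

The full family has $K^n$ members, which may far exceed $e^H$. The next lemma shows that a subfamily of the allowed size is just as hard. This step is what avoids a logarithmic loss.

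**Lemma A.6.** *Suppose that (i) $\rho\Delta^2\le(K-1)s/44$, and (ii) either $K=2$ or $T\rho\le n/(16\log K)$. Then there is a set of at most $e^H$ indices $J$ on which every learner has worst-case expected gap at least $\rho\Delta/16$.*

*Proof.* If $K=2$, then $P_J$ does not depend on $J$. The learner can simulate the test queries, so we may take $T=0$. Thus the inequality in (ii) holds in all cases.

Condition (i) gives $Db\Delta^2\le1/88$. The $\chi^2$ and KL divergences between $\mathrm{Ber}(1/2-\Delta)$ and $\mathrm{Ber}(1/2+\Delta)$ are at most $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$.

Let $Q_J(o)$ be the probability of the full observation $o$, consisting of the records and the test queries. Let $E_i$ be the event that no test query lies in group $i$ and at most $n/(4\log K)$ test queries differ from $x_0$. A union bound and Markov's inequality give

$$Q_J(E_i)\ge1-\frac1{16\log K}-\frac14\ge\frac12 .$$

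For a cell $c=(i,k)$, define

$$A_c(o,J)=Q_J(o)\mathbf 1\{J_i=k\},\qquad B_c(o,J)=\frac{Q_J(o)\mathbf 1\{J_i\ne k\}}{K-1}.$$

Up to the factor $\rho\Delta/(2n)$, these are the probability-weighted losses of choosing risky and safe at $c$. So under any prior $\Lambda$ on $J$, every learner has expected gap at least $\frac{\rho\Delta}{2n}Z(\Lambda)$, where

$$Z(\Lambda)=\sum_{c=(i,k)}\ \sum_{o\in E_i}\min\{\mathbb E_\Lambda A_c(o,J),\ \mathbb E_\Lambda B_c(o,J)\}.$$

*Step 1: The uniform prior $\Lambda_0$.* Fix $c=(i,k)$. Draw $J$ uniformly subject to $J_i=k$. Obtain $J'$ by replacing $J_i$ with a uniformly chosen different value. Then $\mathbb E_{\Lambda_0}A_c=\mathbb EQ_J/K$ and $\mathbb E_{\Lambda_0}B_c=\mathbb EQ_{J'}/K$.

On $E_i$, the test queries have the same likelihood under $J$ and $J'$. The laws of the records have KL divergence at most $2Db\cdot22\Delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence

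$$\sum_{o\in E_i}\min\{Q_J(o),Q_{J'}(o)\}\ge\tfrac14 .$$

By concavity of the minimum, each cell contributes at least $1/(4K)$. Thus $Z(\Lambda_0)\ge n/4$.

*Step 2: A second-moment bound.* Define a reference law $Q_0$ by giving the risky model mean $1/2+\Delta$ on all cells and spreading the test mass $\rho$ uniformly over the cells.

Under $Q_0$, the likelihood ratio of the records has second moment at most $(1+22nb\Delta^2)^D\le e^{n/4}$. The likelihood ratio of a test query is $1$ at $x_0$ and at most $K$ on a cell. On $E_i$, their product is therefore at most $K^{n/(4\log K)}=e^{n/4}$. Consequently,

$$\sum_{o\in E_i}\frac{Q_J(o)^2}{Q_0(o)}\le e^{n/2}\qquad\text{for all }J\text{ and }i.\tag{6}$$

*Step 3: Subsampling.* Draw $N_0=\lfloor e^H\rfloor$ independent indices from $\Lambda_0$, and let $\hat\Lambda$ be their empirical distribution. For each cell, a variance bound, the Cauchy–Schwarz inequality and (6) give

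$$\mathbb E\sum_{o\in E_i}\big|\mathbb E_{\hat\Lambda}A_c-\mathbb E_{\Lambda_0}A_c\big|\le\sum_{o\in E_i}\sqrt{\frac{\mathbb E_{\Lambda_0}Q_J(o)^2}{N_0}}\le\sqrt{\frac{e^{n/2}}{N_0}}\le\frac1{16K}.$$

The last step uses $N_0e^{-n/2}\ge e^{H/2}/4\ge D^{10}/4\ge256K^2$. The same bound holds for $B_c$. Summing over the $nK$ cells,

$$\mathbb EZ(\hat\Lambda)\ge n/4-n/8=n/8 .$$

Fix a realization with $Z(\hat\Lambda)\ge n/8$. Its support is the required set. ∎

**Choice of parameters.** Let $\mathcal F$ consist of the functions $f^J$ supplied by the lemma. We use two settings.

*First setting.* Take $K=2$, $\rho=1$ and $\Delta=\sqrt{s/44}$. Let the query marginal of $\mu$ be uniform on the cells, so that it equals $P_J$. The risky model is then logged with probability $1/C$, and the safe model with probability $1-1/C\ge1/C$. The instances are admissible, and

$$\mathfrak M\ge\frac{\sqrt s}{16\sqrt{44}}.\tag{7}$$

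*Second setting.* Let

$$\varepsilon=\min\Big\{1,\ \sqrt{Ws},\ \frac H{T\log(e/s)}\Big\}.$$

The rate in Theorem 5.4 is at most $\sqrt s+\varepsilon$. By (7), we may assume $\varepsilon>2\sqrt s$. Then $W>4$ and $\varepsilon/s>4$. Take

$$\Delta=\tfrac14,\qquad\rho=\frac\varepsilon{16},\qquad K=\Big\lceil\frac\varepsilon s\Big\rceil+1\le\frac{3\varepsilon}{2s}\le\min\Big\{\frac es,\,D\Big\}.$$

Condition (i) holds because $(K-1)s\ge\varepsilon$. Condition (ii) holds because $T\rho\le H/(16\log(e/s))$.

Let $\mu$ put mass $1/2$ on $(x_0,\text{safe})$ and total mass $1/(2nK)$ on each cell. Since $K\rho\le3\varepsilon^2/(32s)\le W/2$, each cell has mass at least $\rho/(nW)$. Of this, $b\le\rho/(2nW)$ goes to the risky model, which leaves at least $\rho/(2nC)$ for the safe model. Therefore:

- the query shift is at most $W$, including at $x_0$ because $W>4$;
- where safe is optimal, $P_J(x)\le C\mu(x,\text{safe})$;
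- where risky is optimal, $P_J(x)=Cb=C\mu(x,\text{risky})$.

The instances are admissible, and Lemma A.6 gives $\mathfrak M\ge\varepsilon/1024$. Together with (7), this proves Theorem 5.4. ∎

**Remark A.7.** In the second setting, the two models differ in utility by $1/4$ on every query. So a constant margin between models does not remove the price of not knowing the client.

### A.5 Examples

In each example the two coordinates of every function coincide, and we refer to their common value as the utility. In Examples 1 and 2, Theorem 5.1 gives a gap of $\tilde O(D^{-1/2})$.

**Example 1 (Greedy routing and pooled pessimism).** There are two equally likely queries $x_1,x_2$, and only the safe model is logged. Its utilities are $(1/2,0)$. The risky model has utilities $(\theta,1-\theta)$ with $\theta\in\{0,1\}$, and the truth is $\theta=0$. A client whose queries are all $x_1$ has $C=W=2$.

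Both values of $\theta$ minimize the training loss, and the greedy router for $\theta=1$ has gap $1/2$ for this client. Version-space pessimism on the pooled distribution also has gap $1/2$. Indeed, always choosing risky has pooled value $1/2$ under both hypotheses. Any policy that uses safe at $x_1$ with positive probability has a smaller value under $\theta=1$.

**Example 2 (Pointwise pessimism).** There are $2D$ equally likely queries, in both training and testing. Only the risky model is logged. Its utility is $1$, and the safe model has utility $1/2$, so $C=W=1$. For each query, the class also contains the function that lowers the risky utility to $0$ at that query alone. The pointwise minimum over consistent functions selects safe on every unlogged query. Its gap is at least $1/4$.

**Example 3 (The two guarantees conflict when $T=0$).** There are $K\ge2$ queries, and $\nu$ is uniform. Each query has exactly one Bernoulli evaluation of the risky model and many of the safe model. The safe model has mean $1/2$. Under $f^k$, for $k\in[K]$, the risky model has mean $1/4$ at query $k$ and $3/4$ elsewhere.

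For uniform $P$ we have $\Gamma\le1/K$, so the bound of [1] is $O(\sqrt{\log(K/\delta)}/K)$. For $P$ concentrated at $k$ under $f^k$, we have $\Gamma_2=0$ at $\pi^\star$ and $W=K$. Theorem A.5 then gives an arbitrarily small gap for small $\gamma$ and large $D,S$.

Suppose a router that does not see $P$ has expected gap at most $1/8$ in each concentrated case. Then under $f^k$ it chooses safe at $k$ with probability at least $1/2$. Likelihood ratios between any two hypotheses are at most $9$. So under every hypothesis it chooses safe at every query with probability at least $1/18$. Its expected gap for uniform $P$ is at least $(K-1)/(72K)\ge1/144$. For small $\delta$ and large $K$, such a router cannot satisfy the bound of [1].
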